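# Convexity of the Sublevel Sets of the Minimum Time Function for Linear Systems Without Monotone Reachable Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Methods that describe the sublevel sets of the minimum time function $T$ by support functions need these sets to be convex. This is usually ensured by assuming that the reachable sets increase with time. We study what happens without this assumption, for linear time-invariant systems with compact convex control set and target. All sublevel sets are convex if and only if the support function of the reachable set is quasiconcave in time in every direction. For controllable systems this forces monotonicity unless the matrix of the time-reversed system is Hurwitz or satisfies a Perron–Frobenius condition, and both exceptions occur. For a point target we classify the problems that have even one convex sublevel set at a positive level. Either the target is a rest point, or the cone of time-reversed velocities at the target is invariant under the time-reversed linear flow, or that sublevel set is the whole domain of $T$ and is the convex hull of a periodic trajectory. In the first two cases all sublevel sets are convex. In the remaining case the domain has even dimension, every positive even dimension occurs, and only dimension two occurs for polytopal control sets.

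## 1. Introduction

Reachable sets of a linear control system at a fixed end time are convex, which makes support functions and supporting points effective tools for them. The sublevel set $\{T\le t\}$ of the minimum time function is a different object. It is the union $\mathcal R_\le(t)$ of the backward reachable sets $\mathcal R(s)$, $s\le t$, and need not be convex.

The classical theory avoids this difficulty by hypotheses under which $\mathcal R(\cdot)$ increases. Typically the target is the origin and $0$ is an admissible control, see e.g. [8, 10]. Neustadt's dual formula for $T$ [12] belongs to this setting, and the convexity and regularity results in [4, 5, 6] rest on controllability hypotheses at the target. Without drift no such hypothesis is needed, since $T$ is then convex for every convex target [11]. Linear systems without a rest point at the target have been studied with regard to local controllability [2]. There are also pointwise algorithms which work with the distance between reachable set and target at each time [3].

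Baier and Le [1] compute $T$ from supporting points of reachable sets. They assume that $\mathcal R(\cdot)$ is strictly expanding, and propose as a relaxation that only the unions $\mathcal R_\le(t)$ be convex and strictly expanding. They also show computed examples in which the reachable sets move and their unions lose convexity, and they name the removal of monotonicity as future work. This leads to the following question.

> *Which linear problems have convex sublevel sets although their reachable sets are not monotone?*

To our knowledge only the sufficient conditions above are known. The relaxation in [1] adds no case, since it turns out to be equivalent to the original assumption (Proposition 2).

In this article we give necessary and sufficient conditions for time-invariant systems with compact convex data. For an arbitrary convex target, all sublevel sets are convex exactly when the adjoint flow never carries a direction in which the reachable set retreats to one in which it advances (Theorem 3.1). From this we determine the drift matrices for which convexity forces monotonicity in every controllable problem (Theorem 3.4).

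The main result, Theorem 4.1, concerns point targets and assumes convexity at a *single* positive time. One convex sublevel set forces all of them to be convex, unless it is already the whole domain of $T$. The exceptional problems are characterized, and they include convex hulls of trigonometric moment curves. As a consequence, a controllable system in $\mathbb R^n$ with at most $n-2$ inputs has no convex sublevel set at any positive level if its point target is not a rest point.

The sufficiency in Theorem 3.1 is an application of Sion's minimax theorem [16]. The spectral condition in Theorem 3.4 is the known condition for the existence of an invariant cone [7, 15, 17], and we reach it by an argument of Pringsheim–Landau type. The basic idea for point targets is to slide a time window along an adjoint orbit until the support function has two maximizers. Convexity then produces a trajectory that returns to the target.

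The article is organized as follows. Section 2 fixes the notation and collects properties of support functions of reachable sets. Section 3 treats general convex targets and Section 4 point targets. Examples follow in Section 5, and concluding remarks in Section 6.

## 2. Preliminaries

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean norm and inner product, and $B_r(x)$ for closed balls. The convex hull, interior and boundary are denoted by $\operatorname{co}$, $\operatorname{int}$ and $\partial$. For a nonempty compact set $C\subset\mathbb R^n$, the *support function* and the *supporting face* are
$$\delta^*(l,C):=\max_{x\in C}\langle l,x\rangle,\qquad Y(l,C):=\{x\in C:\langle l,x\rangle=\delta^*(l,C)\}.$$
If $C$ is convex, so is $Y(l,C)$. The function $\delta^*(\cdot,C)$ is differentiable at $l$ exactly when $Y(l,C)$ is a singleton, which is then its gradient. This holds for almost every $l$, see [13, Sec. 25].

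A function $f$ on an interval is *quasiconcave* if $f(q)\ge\min\{f(a),f(b)\}$ whenever $a<q<b$. This property is preserved under pointwise limits.

Consider the system $\dot x=Ax+Bu$, $u\in U$, in $\mathbb R^n$ with target $\mathcal S$. The following hypotheses hold throughout.

**Assumptions 2.1.**

(i) The matrices $A$ and $B$ are constant.

(ii) The sets $U$ and $\mathcal S$ are nonempty, convex and compact.

Put $\bar A:=-A$ and $V:=-BU$. The points that can be steered to $\mathcal S$ at time exactly $t$ form the reachable set of the *time-reversed system*
$$\dot y\in\bar Ay+V,\qquad y(0)\in\mathcal S. \tag{2.1}$$
The word *trajectory* always refers to this inclusion. In terms of Aumann's integral,
$$\mathcal R(t)=e^{t\bar A}\mathcal S+\int_0^te^{s\bar A}V\,ds,\qquad \mathcal R_\le(t):=\bigcup_{0\le s\le t}\mathcal R(s),\qquad \mathcal R:=\bigcup_{s\ge0}\mathcal R(s).$$
The minimum time function $T(x):=\inf\{t\ge0:x\in\mathcal R(t)\}$ has domain $\mathcal R$ and the compact sublevel sets $\mathcal R_\le(t)$. It is *quasiconvex* if all of them are convex. We call $\mathcal R(\cdot)$ *monotone* if $\mathcal R(s)\subset\mathcal R(t)$ for $0\le s\le t$.

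For $l\in\mathbb R^n$ and $s\in\mathbb R$ we abbreviate
$$l_s:=e^{s\bar A^\top}l,\qquad \sigma(l):=\delta^*(l,V),\qquad g(l,s):=\delta^*(l_s,\mathcal S)+\int_0^s\sigma(l_r)\,dr .$$
The curve $s\mapsto l_s$ is the *orbit* of $l$. The function $g$ is locally Lipschitz, and $g(l,s)=\delta^*(l,\mathcal R(s))$ for $s\ge0$. Moreover,
$$g(l,a+s)=g(l_a,s)+\int_0^a\sigma(l_r)\,dr\qquad(a,s\in\mathbb R). \tag{2.2}$$
Thus moving $l$ along its orbit only translates the graph of $g(l,\cdot)$.

**Definition 2.2.** Let $\mathcal D$ be the set of $l$ for which $Y(l,\mathcal S)$ is a singleton $\{y(l)\}$, and put
$$H(l):=\langle l,\bar Ay(l)\rangle+\sigma(l)\qquad(l\in\mathcal D).$$
A vector $l$ is *regular* if $Y(l_s,\mathcal S)$ and $Y(l_s,V)$ are singletons for almost every $s\in\mathbb R$.

Regularity is a property of the orbit. By Fubini's theorem, almost every $l$ is regular.

**Proposition 1.**

(i) *If $l_s\in\mathcal D$, then $\partial_sg(l,s)=H(l_s)$.*

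(ii) *If $s\ge0$ and $Y(l,\mathcal R(s))=\{y\}$, then $\partial_sg(l,s)=\langle l,\bar Ay\rangle+\sigma(l)$.*

(iii) *If $l$ is regular and $s\ge0$, then*
$$Y(l,\mathcal R(s))=e^{s\bar A}Y(l_s,\mathcal S)+\int_0^se^{r\bar A}\nabla\sigma(l_r)\,dr.$$

*Proof.* Assertion (i) is the chain rule. For (ii), differentiate (2.2) with respect to $a$ at $a=0$, using that $g(\cdot,s)$ has gradient $y$ at $l$. Finally, a point $e^{s\bar A}y_0+\int_0^se^{r\bar A}v(r)\,dr$ maximizes $\langle l,\cdot\rangle$ on $\mathcal R(s)$ exactly when $y_0\in Y(l_s,\mathcal S)$ and $v(r)\in Y(l_r,V)$ almost everywhere. This gives (iii). ∎

The next observation shows that Assumption (iv)′ in [1, Proposition 2] is equivalent to [1, Assumptions 2.3(iv)]. To leave the monotone setting, one therefore has to give up strict expansion of the unions as well.

**Proposition 2.** *If $\mathcal R_\le(t_1)\subset\operatorname{int}\mathcal R_\le(t_2)$ for all $0\le t_1<t_2\le t_f$, then $\mathcal R_\le(t)=\mathcal R(t)$ for all $t\in[0,t_f]$.*

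*Proof.* For $l\ne0$ the function $t\mapsto\max_{0\le s\le t}\delta^*(l,\mathcal R(s))$ is strictly increasing. Hence the maximum is attained at $s=t$, and the convex set $\mathcal R(t)$ contains every $\mathcal R(s)$ with $s\le t$. ∎

This proof does not use time invariance.

## 3. Convexity of the sublevel sets for convex targets

### 3.1. Characterization via support functions

**Theorem 3.1.** *Let Assumptions 2.1 hold and $t_f>0$. The following are equivalent.*

(a) *$\mathcal R_\le(t)$ is convex for every $t\in[0,t_f]$.*

(b) *For every $l\in\mathbb R^n$ the function $t\mapsto\delta^*(l,\mathcal R(t))$ is quasiconcave on $[0,t_f]$.*

(c) *There are no $l\in\mathcal D$ and $t\in(0,t_f]$ with $l_t\in\mathcal D$ and $H(l)<0<H(l_t)$.*

*Proof.* "(b)⇒(a)": Sion's theorem [16] gives $\min_s\max_lF=\max_l\min_sF$ for a continuous function $F(l,s)$ on a product of convex compact sets, provided $F$ is quasiconcave in $l$ and quasiconvex in $s$. Apply it to
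$$F(l,s):=\langle l,x\rangle-g(l,s)\qquad\text{on }B_1(0)\times[0,t].$$
The left-hand side is the distance from $x$ to $\mathcal R_\le(t)$. The right-hand side is the distance from $x$ to $\operatorname{co}\mathcal R_\le(t)$. Since $x$ is arbitrary, the two sets coincide.

"(b)⇒(c)": If $H(l)<0<H(l_t)$, then by Proposition 1(i) the minimum of $g(l,\cdot)$ on $[0,t]$ lies strictly below both end values. This contradicts (b).

It remains to show that (a) and (c) fail if (b) fails. Let
$$g(l,q)<\min\{g(l,a_0),g(l,b_0)\},\qquad 0\le a_0<q<b_0\le t_f.$$
This condition is open in $l$, so we may take $l$ regular. Let $E$ be the set of $s$ with $l_s\notin\mathcal D$ or $H(l_s)=0$. A locally Lipschitz function on $\mathbb R$ maps null sets, and the set where its derivative vanishes, to null sets. We can therefore choose $c\notin g(l,E)$ with
$$g(l,q)<c<\min\{g(l,a_0),g(l,b_0)\}.$$

Let $(a,b)\subset(a_0,b_0)$ be the component of $\{s:g(l,s)<c\}$ containing $q$. Put $m:=l_a$ and $t:=b-a$. Since $a,b\notin E$, we have $m,m_t\in\mathcal D$ and
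$$H(m)<0<H(m_t). \tag{3.1}$$
Thus (c) fails.

By (2.2), the maximizers of $g(m,\cdot)$ on $[0,t]$ are exactly $0$ and $t$. By Proposition 1(iii), the faces $Y(m,\mathcal R(0))=\{y_0\}$ and $Y(m,\mathcal R(t))=\{y_1\}$ are singletons. Hence $Y(m,\mathcal R_\le(t))=\{y_0,y_1\}$. Proposition 1(i) and (ii) give
$$H(m)=\langle m,\bar Ay_0\rangle+\sigma(m),\qquad H(m_t)=\langle m,\bar Ay_1\rangle+\sigma(m).$$
By (3.1), $y_0\ne y_1$. So $\mathcal R_\le(t)$ has a supporting face consisting of exactly two points, and it is not convex. ∎

Under a nondegeneracy condition, quasiconvexity is decided by arbitrarily small times.

**Corollary 3.2.** *Assume that $\{l\in\mathcal D:H(l)=0\}$ is a null set. If $\mathcal R_\le(t)$ is convex for all $t\in[0,\varepsilon]$ with some $\varepsilon>0$, then $T$ is quasiconvex.*

*Proof.* By Theorem 3.1 and (2.2), every $g(l,\cdot)$ is quasiconcave on each interval of length $\varepsilon$. By Fubini's theorem and Proposition 1(i), for almost every $l$ this function is constant on no interval.

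Suppose that for such an $l$ it is not quasiconcave on $[0,\infty)$. Then it has a local minimizer $q$. It takes larger values arbitrarily close to $q$ on both sides, a contradiction. Passing to limits gives (b) for all $l$ and all $t_f$. ∎

The next consequence shows how far the drift-free case extends.

**Corollary 3.3.** *For given $A$, $B$ and $U$, the function $T$ is quasiconvex for every nonempty convex compact target if and only if $A$ is a multiple of the identity.*

*Proof.* If $\bar A=\alpha I$, then $H(l_t)=e^{\alpha t}H(l)$, so (c) holds.

Otherwise choose $x\ne0$ which is not an eigenvector of $\bar A$. Suppose that all targets $\rho\operatorname{co}\{-x,x\}$, $\rho>0$, give a quasiconvex $T$. Dividing $g$ by $\rho$ and letting $\rho\to\infty$ shows that $s\mapsto|\langle l,e^{s\bar A}x\rangle|$ is quasiconcave on $[0,\infty)$ for every $l$. This is false if $l$ is orthogonal to $e^{\bar A}x$ but not to $\bar Ae^{\bar A}x$. ∎

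**Remark 1.** The dual function behind Neustadt's method [12],
$$T_*(x):=\sup_{l\in\mathbb R^n}\ \inf\{s\ge0:\langle l,x\rangle\le g(l,s)\},$$
has the sublevel sets $\operatorname{co}\mathcal R_\le(t)$. Hence $T_*=T$ holds if and only if the conditions of Theorem 3.1 hold for all $t_f$.

### 3.2. Drift matrices for which convexity forces monotonicity

We call the problem *controllable* if no proper $\bar A$-invariant subspace contains $V-V$. If $U$ has nonempty interior, this is Kalman's rank condition.

Let $\alpha$ be the largest real part of an eigenvalue of $\bar A$. The *index* of a number is the size of its largest Jordan block, and is $0$ if it is not an eigenvalue. The matrix $\bar A$ is *Hurwitz* if $\alpha<0$. It satisfies the *Perron condition* if $\alpha$ is an eigenvalue whose index is maximal among the eigenvalues with real part $\alpha$.

**Theorem 3.4.** *Let Assumptions 2.1 hold, let $T$ be quasiconvex, and assume that $\mathcal R(\cdot)$ is not monotone. Then:*

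(i) *The set $\mathcal R$ contains no line.*

(ii) *If the problem is controllable, then $\bar A$ is Hurwitz or satisfies the Perron condition.*

*Conversely, every such matrix $\bar A$ occurs in a controllable problem with quasiconvex $T$ and non-monotone $\mathcal R(\cdot)$.*

*Proof.* (i) There are $l$, $c>0$ and $0\le a<b$ such that $g(l',b)<g(l',a)$ for all $l'\in B_c(l)$. By Theorem 3.1, $g(l',s)\le g(l',b)$ for $s\ge b$. Hence $g$ is bounded above by some $C$ on $B_c(l)\times[0,\infty)$, that is,
$$c\|y\|\le C-\langle l,y\rangle\qquad\text{for all }y\in\mathcal R. \tag{3.2}$$
This excludes lines.

(ii) Suppose that $\alpha\ge0$ and that the Perron condition fails. Then there is an eigenvalue $\lambda=\alpha+i\omega$, $\omega\ne0$, whose index $k$ exceeds the index $k_0$ of $\alpha$.

The real vectors $w$ for which $(\zeta I-\bar A)^{-1}w$ has no pole of order $k$ at $\lambda$ form a proper invariant subspace. By controllability there are points $\bar v\pm w\in V$ with $w$ outside this subspace. Fix $y_0\in\mathcal S$, and let $y_\pm$ be the trajectories from $y_0$ with inputs $\bar v\pm w\cos\omega s$. For $\operatorname{Re}\zeta>\alpha$ their Laplace transforms are
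$$\hat y_\pm(\zeta)=(\zeta I-\bar A)^{-1}\Big(y_0+\frac{\bar v}{\zeta}\pm\frac{\zeta\,w}{\zeta^2+\omega^2}\Big).$$

Put $\theta:=1$ if $\alpha=0$, and $\theta:=0$ otherwise. By (3.2), as $\eta\downarrow0$,
$$c\|\hat y_\pm(\lambda+\eta)\|\le c\int_0^\infty e^{-(\alpha+\eta)s}\|y_\pm(s)\|\,ds\le\frac{C}{\alpha+\eta}-\langle l,\hat y_\pm(\alpha+\eta)\rangle=O(\eta^{-k_0-\theta}).$$
But $\|\hat y_+(\lambda+\eta)-\hat y_-(\lambda+\eta)\|$ is of exact order $\eta^{-k-\theta}$. This contradicts $k>k_0$.

For the converse we take $B=I$ and distinguish two cases.

*Case 1: $\bar A$ is Hurwitz.* Let $P$ be positive definite with $\bar AP+P\bar A^\top=-I$. Take $V=B_1(0)$ and the ellipsoid $\mathcal S$ with $\delta^*(l,\mathcal S)=\rho\langle l,Pl\rangle^{1/2}$. For large $\rho$,
$$H(l)=\|l\|-\frac{\rho\|l\|^2}{2\langle l,Pl\rangle^{1/2}}<0\qquad(l\ne0).$$
Thus Theorem 3.1(c) holds, and $\mathcal R(\cdot)$ is not monotone.

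*Case 2: the Perron condition holds, with index $k$.* We use the usual construction of an invariant cone, cf. [7, 17]. The matrices $E(s):=s^{1-k}e^{-\alpha s}e^{s\bar A}$ are bounded for $s\ge1$. For a suitable generalized eigenvector $x$ we have $E(s)x\to w\ne0$. Choose $\eta>0$ and $s_0\geq 1$ such that
$$E(s)B_\eta(x)\subset B_{\|w\|/2}(w)\qquad\text{for }s\ge s_0.$$
The closed convex cone $K$ generated by these sets has interior points, and $e^{s\bar A}K\subset K$ for $s\ge0$.

Take $\mathcal S=\{0\}$ and the compact set $V=\{v\in K:1\le\langle w,v\rangle\le2\}$. Then $H=\sigma$, and $\sigma(l)\le0$ implies $\sigma(l_s)\le0$ for $s\ge0$. So Theorem 3.1(c) holds, while $H(-w)<0$ excludes monotonicity. ∎

## 4. Point targets and convexity at a single time

Let $\mathcal S=\{x_0\}$. Moving the origin to $x_0$ replaces $V$ by $-(Ax_0+BU)$. In this section we make this substitution, so that
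$$\mathcal S=\{0\},\qquad g(l,s)=\int_0^s\sigma(l_r)\,dr,\qquad g(l,a+s)=g(l,a)+g(l_a,s). \tag{4.1}$$
The target is a *rest point* if $0\in V$. Let $X$ be the smallest $\bar A$-invariant subspace containing $V$. All reachable sets lie in $X$. For every $s>0$ the set $\mathcal R_\le(s)$ spans $X$, as one sees by differentiating the trajectories with constant input.

If $0\notin V$, we put
$$K:=\{\rho v:\rho\ge0,\ v\in V\},\qquad N:=\{l:\sigma(l)<0\}.$$
Then $K$ is a closed convex cone containing no line, and $N$ is a nonempty open convex cone. The closure $\overline N=\{\sigma\le0\}$ is the polar cone of $K$, and $\partial N=\{\sigma=0\}$ is a null set.

We call $l$ *generic* if it is regular and $\sigma(l_s)\ne0$ for almost every $s$. This is again a property of the orbit, and it holds for almost every $l$.

### 4.1. The classification

**Proposition 3.** *Let $0\notin V$, let $\mathcal R_\le(t)$ be convex for some $t>0$, and let $l$ be generic. If $a<b$ both maximize $g(l,\cdot)$ on a compact interval of length $t$, then $0\in\mathcal R(b-a)$.*

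*Proof.* By (4.1) we may assume that the interval is $[0,t]$. The set $J$ of maximizers is a null set, because $\sigma(l_s)=0$ for $s\in J\cap(0,t)$. By Proposition 1(iii),
$$Y(l,\mathcal R_\le(t))=z(J),\qquad z(s):=\int_0^se^{r\bar A}\nabla\sigma(l_r)\,dr.$$
Each coordinate of $z$ is Lipschitz and so maps $J$ to a null set. Since $z(J)$ is convex, it is a single point. Therefore $0=z(b)-z(a)\in e^{a\bar A}\mathcal R(b-a)$. ∎

**Theorem 4.1.** *Let Assumptions 2.1 hold with a point target, normalized as in (4.1). There is a $t>0$ for which $\mathcal R_\le(t)$ is convex if and only if one of the following mutually exclusive cases holds.*

(I) *$0\in V$.*

(II) *$0\notin V$, and $e^{s\bar A}K\subset K$ for all $s\ge0$.*

(III) *$0\notin V$, the restriction $\bar A|_X$ has no real eigenvalue, $e^{d\bar A}|_X=\mu I$ for some $d>0$ and $\mu\in(0,1)$, and*
$$\Omega:=\int_0^\infty e^{s\bar A}V\,ds$$
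*is the convex hull of a $d$-periodic trajectory through $0$.*

*In cases* (I) *and* (II)*, $T$ is quasiconvex and*
$$\mathcal R_\le(t)=\int_0^te^{s\bar A}\operatorname{co}(V\cup\{0\})\,ds\qquad\text{for all }t\ge0. \tag{4.2}$$
*In case* (III)*, $\mathcal R=\Omega$ and $t^*:=\sup_\Omega T$ is finite. For $t>0$, the set $\mathcal R_\le(t)$ is then convex exactly when $t\ge t^*$, that is, when it equals $\Omega$.*

*Proof.* We may assume $X=\mathbb R^n$.

**Sufficiency.** In case (I) we have $\sigma\ge0$. In case (II), $\sigma(l_a)\le0$ implies $\sigma(l_s)\le0$ for all $s\ge a$. In both cases $g(l,\cdot)$ is quasiconcave and
$$\max_{0\le s\le t}g(l,s)=\int_0^t\max\{\sigma(l_s),0\}\,ds.$$
Theorem 3.1 gives convexity, and comparing support functions gives (4.2).

In case (II) we also have $g(l,s)<0$ for $l\in N$ and $s>0$. So no trajectory returns to $0$, and (III) is excluded.

In case (III), $0\in\mathcal R(d)$ gives $\mathcal R(s)\subset\mathcal R(s+d)$. Since $\mathcal R(s)\to\Omega$ as $s\to\infty$, it follows that $\mathcal R\subset\Omega$. For $k\in\mathbb N$,
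$$\mathcal R(kd)=(1+\mu+\dots+\mu^{k-1})\mathcal R(d), \tag{4.3}$$
and therefore
$$\mathcal R(s+kd)=\mu^k\mathcal R(s)+(1-\mu^k)\Omega.$$
Choose $k$ with $\mu^k\le1/(n+1)$. By Carathéodory's theorem, each $x\in\Omega$ is a convex combination of $n+1$ points of the periodic trajectory. One of them has weight at least $\mu^k$, and it lies in some $\mathcal R(s)$ with $s\le d$. Thus $x\in\mathcal R(s+kd)$, and $\mathcal R_\le((k+1)d)=\Omega$.

**Necessity.** Let $\mathcal R_\le(t)$ be convex with $t>0$, and let (I) and (II) fail. In particular $n\ge2$. We prove (III) and $\mathcal R_\le(t)=\Omega$, which also gives the last assertion of the theorem.

*Step 1: a trajectory returns to the target.*

By the semigroup property there is $b_0\in(0,t]$ with $e^{b_0\bar A}K\not\subset K$. Taking polars and perturbing, we find a generic $l$ with $\sigma(l)<0<\sigma(l_{b_0})$. Write $f:=g(l,\cdot)$. There is $q\in(0,b_0)$ with $f(q)<\min\{f(0),f(b_0)\}$.

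The continuous function
$$\tau\mapsto\max_{[\tau,q]}f-\max_{[q,\tau+t]}f,\qquad\tau\in[q-t,q],$$
is positive at $q-t$ and negative at $q$. Let $\tau$ be a zero. The window $[\tau,\tau+t]$ contains $0$ or $b_0$, so the maximum of $f$ on it exceeds $f(q)$. This maximum is attained on both sides of $q$. By Proposition 3, $0\in\mathcal R(s)$ for some $s\in(0,t]$.

Since $N\ne\emptyset$, we have $0\notin\mathcal R(s)$ for small $s>0$. Hence there is a first return time
$$d:=\min\{s>0:0\in\mathcal R(s)\}\le t.$$
By (4.1),
$$g(l,s+d)-g(l,s)=g(l_s,d)\ge0\qquad\text{for all }l\in\mathbb R^n,\ s\in\mathbb R. \tag{4.4}$$

*Step 2: the normal cone at the target has dimension $n-1$.*

Define
$$M:=\{m:g(m,s)\le0\text{ for all }s\in[0,d]\},\qquad O:=\{m_s:m\in M,\ 0\le s\le d\}.$$
The set $M$ is the polar cone of $\mathcal R_\le(d)$. It is closed and convex, and it contains no line because $\mathcal R_\le(d)$ spans $\mathbb R^n$. The set $O$ is closed.

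For $m\in M$ we have
$$g(m,d)=0,\qquad g(m,s)\le0\ \text{ for all }s\le d,\qquad\sigma(m)=\sigma(m_d)=0. \tag{4.5}$$
The first two assertions follow from (4.4). For the third, note that the $C^1$ function $g(m,\cdot)$ has a local maximum at $0$, and that $g(m,\cdot+d)-g(m,\cdot)$ has a minimum there.

We shall use the following claim twice.

> **Claim.** Let $l$ be generic. Suppose that $g(l,s)\le g(l,a)$ for all $s\le a$, and that $g(l,s)<g(l,a)$ on some interval $(a,a+\eta)$. Then $l_a\in M$.

Indeed, by (4.4) there is a first $b\in(a,a+d]$ with $g(l,b)=g(l,a)$. Both $a$ and $b$ maximize $g(l,\cdot)$ on $[b-t,b]$. Proposition 3 and the minimality of $d$ give $b=a+d$, which proves the claim.

Now let $l\in N$ be generic. By (4.4), the supremum of $g(l,\cdot)$ over $(-\infty,0]$ is attained in $[-d,0]$. It is not attained at $0$, since $\sigma(l)<0$. The claim, applied to the last maximizer, shows that $l\in O$. By density,
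$$\overline N\subset O. \tag{4.6}$$

By (4.5), the convex set $M$ lies in $\partial N$, so $\dim M\le n-1$. By (4.6), the smooth image $O$ of $M\times[0,d]$ has interior points. Hence $\dim M=n-1$. Write $\operatorname{span}M=\nu^\perp$ with $\nu\ne0$. The vector $\nu$ is not an eigenvector of $\bar A$, since otherwise $O\subset\nu^\perp$.

*Step 3: $e^{d\bar A^\top}M\subset M$.*

Almost every $m\in M$, with respect to $(n-1)$-dimensional measure, lies in the relative interior of $M$ and satisfies $\langle m,\bar A\nu\rangle\ne0$. Near $(m,0)$, the map $(m',s)\mapsto m'_s$ is then a local diffeomorphism from $\nu^\perp\times\mathbb R$ to $\mathbb R^n$. Genericity is a property of the orbit, so almost every such $m$ is also generic. Fix an $m$ with these three properties.

By (4.5), $e^{d\bar A^\top}M$ is an $(n-1)$-dimensional convex subset of $\partial N$, and $m_d$ lies in its relative interior. Near $m_d$, the set $N$ therefore coincides with an open half-space bounded by the hyperplane $e^{d\bar A^\top}\nu^\perp$. The orbit of $m$ crosses this hyperplane transversally at time $d$. So it lies in $N$ either just before or just after $d$.

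The first possibility gives $g(m,s)>g(m,d)=0$ for some $s<d$, contrary to (4.5). Thus the second holds, and the claim with $a=d$ yields $m_d\in M$. By density, $e^{d\bar A^\top}M\subset M$.

It follows that $e^{d\bar A}\nu=\mu\nu$ for some real $\mu\neq0$. Since $g(m,s+d)=g(m_d,s)$ for $m\in M$, we also obtain
$$g(m,s)\le0\qquad\text{for all }m\in M,\ s\ge0. \tag{4.7}$$

*Step 4: $e^{d\bar A}=\mu I$ with $\mu>0$.*

Choose a measurable $v:[0,d]\to V$ with $\int_0^de^{s\bar A}v(s)\,ds=0$, and put
$$x(s):=\int_s^de^{(r-s)\bar A}v(r)\,dr\in\mathcal R(d-s),\qquad0\le s\le d.$$
Then $x(0)=x(d)=0$ and $\dot x=-\bar Ax-v$. So $s\mapsto x(d-s)$ extends to a $d$-periodic trajectory through $0$.

For $m\in M$, the nonnegative function $\sigma(m_s)-\langle m_s,v(s)\rangle$ has integral zero over $[0,d]$. Using a countable dense subset of $M$, we get for almost every $s$
$$v(s)\in Y(m_s,V)\qquad\text{for all }m\in M. \tag{4.8}$$
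Consequently $\langle m_s,x(s)\rangle=-g(m,s)$. On the other hand, (4.1) and (4.7) give $g(m_s,r)\le-g(m,s)$ for all $r\ge0$. Thus
$$x(s)\text{ maximizes }\langle m_s,\cdot\rangle\text{ over }\mathcal R\qquad(m\in M,\ 0\le s\le d). \tag{4.9}$$

The curve $x(\cdot)$ lies in $\mathcal R$. Hence $\langle m_s,\dot x(s)\rangle=0$ for all $m\in M$ at every point $s\in(0,d)$ of differentiability. This means $e^{s\bar A}\dot x(s)\in\mathbb R\nu$. Let $X_0$ be the smallest $\bar A$-invariant subspace containing $\nu$. Then $\dot x$, $x$ and $v=-\dot x-\bar Ax$ take their values in $X_0$ almost everywhere.

Let $\sigma_0$ be the support function of $V_0:=V\cap X_0$. By (4.8) and continuity, $\sigma_0=\sigma$ on $O$, and hence on $\overline N$. The convex set $\{\sigma_0<0\}$ therefore contains $N$ and does not meet $\partial N$. So it equals $N$. Taking polars shows that $V_0$ generates the cone $K$. Thus $V\subset X_0$, and
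$$X_0=\mathbb R^n. \tag{4.10}$$
This proves $e^{d\bar A}=\mu I$. Since $\mu M\subset M$, and $M\ne\{0\}$ contains no line, $\mu$ is positive.

*Step 5: $O=\mathbb R^n$, and conclusion.*

By Step 4, $O$ is a union of full orbits. Let $m\in M$ have an orbit that does not meet $N$. Then $\sigma(m_s)\ge0$ for all $s$, and $g(m,d)=0$. Hence $\sigma(m_s)=0$ on $[0,d]$, and by Step 4 for all $s$. The whole orbit then lies in $M\subset\nu^\perp$, and (4.10) gives $m=0$.

So every nonzero orbit in $O$ meets the open set $N\subset O$. Therefore $O\setminus\{0\}$ is nonempty, open and closed in the connected set $\mathbb R^n\setminus\{0\}$. This shows $O=\mathbb R^n$. By (4.9), every linear functional attains its maximum over $\mathcal R$ on the curve $x(\cdot)$. Since $d\le t$ and $\mathcal R_\le(t)$ is convex,
$$\mathcal R\subset\operatorname{co}x([0,d])\subset\mathcal R_\le(t)\subset\mathcal R. \tag{4.11}$$

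A real eigenvector $l$ of $\bar A^\top$ would lie in $N$, because its orbit meets $N$. It would then satisfy $g(l,d)<0$, contrary to (4.4). So $\bar A$ has no real eigenvalue.

By (4.11), $\mathcal R$ is compact. Formula (4.3) holds for every $\mu>0$, so $\mu<1$ or $\mathcal R(d)=\{0\}$. In the latter case $V$ is a singleton, and $\mathcal R_\le(t)$ is a smooth curve through $0$. Being convex, it is a segment and cannot span $\mathbb R^n$. Thus $\mu<1$.

Finally, $\mathcal R\subset\Omega$ as in the sufficiency part, and $\Omega=\lim_{s\to\infty}\mathcal R(s)\subset\mathcal R$ by compactness. Together with (4.11), this completes the proof. ∎

**Remark 2.** By (4.2), a quasiconvex minimum time function with a point target is always the minimum time function of a monotone problem. Its sublevel sets are Aumann integrals, so set-valued quadrature methods apply after replacing $V$ by $\operatorname{co}(V\cup\{0\})$.

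If $V$ is a polytope, the invariance in (II) is equivalent to $(\bar A+\lambda I)K\subset K$ for some real $\lambda$, see [15]. This is a linear feasibility problem.

### 4.2. Control sets in the exceptional case

**Proposition 4.** *In case* (III)*, the dimension of $X$ is even and the eigenvalues of $\bar A|_X$ are simple. If $\dim X>2$, then $V$ has interior points relative to $X$, and it is neither a polytope nor strictly convex in $X$.*

*Proof.* Assume $X=\mathbb R^n$. Some sublevel set at a positive level is convex, so the objects from the necessity proof are available. The matrix $\bar A$ has no real eigenvalue, so $n$ is even. It is diagonalizable over $\mathbb C$ because $e^{d\bar A}=\mu I$, and it has the cyclic vector $\nu$. Hence its eigenvalues are simple.

Let $n>2$, and extend $x$ and $v$ with period $d$. Then (4.8) holds for almost every $s\in\mathbb R$. The cone $M$ contains no line and has dimension at least two, so it is the convex hull of its relative boundary [13, Theorem 18.4]. Therefore the set $G$ of relative boundary points $m$ with $\langle m,\bar A\nu\rangle\ne0$ is nonempty. It is open in the relative boundary, and thus has positive $(n-2)$-dimensional Hausdorff measure.

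Fix $m\in G$, and choose $l^j\in\nu^\perp\setminus M$ with $l^j\to m$. Since $O=\mathbb R^n$, there are $a_j$ with $0<|a_j|\le d/2$ and $(l^j)_{a_j}\in M$. We may assume $a_j\to a$. The function $s\mapsto\langle(l^j)_s,\nu\rangle$ vanishes at $0$ and at $a_j$. If $a=0$, Rolle's theorem would give $\langle m,\bar A\nu\rangle=0$. Hence $0<|a|\le d/2$ and $m_a\in M$. Applying (4.8) to $m$ and to $m_a$ gives
$$v(s),\ v(s-a)\in Y(m_s,V)\qquad\text{for almost every }s. \tag{4.12}$$

These two points differ on a set of positive measure. Otherwise $x(s)-x(s-a)$ would be a $d$-periodic solution of $\dot w=-\bar Aw$, and so would vanish because $\mu\neq1$. Then $0=x(d-|a|)\in\mathcal R(|a|)$, contrary to the minimality of $d$. In particular, $V$ is not a strictly convex body.

Suppose now that $V$ is a polytope or has empty interior. We show that $v$ takes only countably many values outside a null set.

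*Case 1: $V$ is a polytope.* Apply (4.8) to a generic element of $M$. It follows that $v(s)$ is a vertex for almost every $s$.

*Case 2: $V$ has empty interior.* Let $\langle p,\cdot\rangle$ be constant on $V$, with $p\ne0$. By (4.8), the normal cone of $V$ at $v(s)$ contains $e^{s\bar A^\top}M+\mathbb Rp$. This set has interior points unless $\langle p_{-s},\nu\rangle=0$, which by (4.10) happens only for isolated $s$. Only countably many points of a convex set have a normal cone with interior points.

In both cases let $W$ be the countable set of nonzero differences of these values. By (4.12), for each $m\in G$ there is $w\in W$ such that $\langle m_s,w\rangle=0$ on a set of positive measure. By analyticity,
$$m\in L_w:=\{l:\langle l_s,w\rangle=0\text{ for all }s\}.$$
The space $L_w$ is a proper $\bar A^\top$-invariant subspace. Its dimension is even and hence at most $n-2$. By (4.10), it is not contained in $\nu^\perp$ unless it is zero. Thus $G$ is covered by countably many subspaces $L_w\cap\nu^\perp$ of dimension at most $n-3$. This contradicts the positive measure of $G$. ∎

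**Corollary 4.2.** *Let Assumptions 2.1 hold, let the problem be controllable with $\operatorname{rank}B\le n-2$, and let the target be a point which is not a rest point. Then $\mathcal R_\le(t)$ is nonconvex for every $t>0$.*

*Proof.* Here $X=\mathbb R^n$, $n\ge3$, and $\operatorname{span}V$ has dimension at most $n-1$. In case (II) this span would be a proper invariant subspace containing $V$, which is impossible. Case (III) is excluded by Proposition 4. ∎

## 5. Examples

### 5.1. Planar examples with point targets

**Example 5.1.** Consider a vehicle that can only brake and has to pass the origin with speed $c>0$:
$$\dot x_1=x_2,\qquad\dot x_2=u\in[-1,0],\qquad\mathcal S=\{(0,c)\}.$$
After translation, $V=\{-c\}\times[0,1]$. Since $e^{s\bar A}(-c,v)=(-c-sv,v)$, case (II) holds. The reachable sets leave the target and never return to it. Nevertheless their unions
$$\mathcal R_\le(t)=\Big\{(-q,\,c+p):\ 0\le p\le t,\ \ cp+\tfrac{p^2}2\le q\le(c+p)t-\tfrac{p^2}2\Big\}$$
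are convex.

**Example 5.2.** In [1, Examples 5.9 and 5.10], nonconvex unions are observed numerically. Theorem 4.1 decides these examples for all times.

For $\dot x_1=x_2+u_1$, $\dot x_2=-x_1+u_2$ with $u\in B_1(0)$, we have $e^{\pi\bar A}=-I$. This excludes (II) and (III). Hence all sublevel sets for the target $\{x_0\}$ are convex if $\|x_0\|\le1$, and none at a positive level is convex if $\|x_0\|>1$.

For the double integrator with $U=[1,2]$ and target $\{0\}$, the cone $K$ is a ray which is not invariant, and the eigenvalues are real. So $\mathcal R_\le(t)$ is nonconvex for every $t>0$.

### 5.2. The exceptional case

**Example 5.3.** Let $n=2$, let $\bar A$ have eigenvalues $-\beta\pm i\omega$ with $\beta,\omega>0$, and let $V$ not be a singleton. Assume that the point target lies on the boundary of the limit set, so that $0\in\partial\Omega$ in the normalization (4.1). Let $m$ be an outer normal of $\Omega$ at $0$.

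The ray through $m_s$ rotates strictly monotonically. Hence $Y(m_s,V)$ is a singleton $\{v(s)\}$ for all but countably many $s$, and
$$x(s)=\int_s^\infty e^{(r-s)\bar A}v(r)\,dr$$
is the only supporting point of $\Omega$ in direction $m_s$. Thus $s\mapsto x(-s)$ is a trajectory of period $2\pi/\omega$ which starts at $0$ and runs through all of $\partial\Omega$. For a scalar input this description of the boundary is known, see e.g. [9].

Moreover $0\notin V$. Otherwise $\sigma\ge0$, and $\int_0^\infty\sigma(m_s)\,ds=0$ would force $V=\{0\}$. So (III) holds.

**Example 5.4.** Let $k_1,\dots,k_r$ be distinct positive integers and $\beta>0$. On $\mathbb C^r\cong\mathbb R^{2r}$ put
$$J:=\operatorname{diag}(ik_1,\dots,ik_r),\qquad x_0:=(1,\dots,1),\qquad\Theta:=\operatorname{co}\{e^{sJ}x_0:s\in\mathbb R\}.$$
The convex body $\Theta$ is a Carathéodory orbitope, see [14]. Consider the time-reversed system
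$$\dot y\in(J-\beta I)y+\beta\Theta,\qquad y(0)=x_0.$$
Since $e^{sJ}\Theta=\Theta$, its reachable sets are
$$\mathcal R(s)=e^{-\beta s}e^{sJ}x_0+(1-e^{-\beta s})\Theta.$$
Their limit $\Theta$ is the convex hull of the periodic trajectory $e^{sJ}x_0$. The target is not a rest point, because $\|(J-\beta I)x_0\|>\beta\|x_0\|$. So (III) holds with $d=2\pi$, and this case occurs in every positive even dimension. The unions are nonconvex for all $0<t<t^*$ and equal $\Theta$ from time $t^*$ on.

### 5.3. Problematic examples

**Example 5.5.** Grid-based methods often replace a point target by a small ball. This can destroy convexity, however small the ball is. Consider the triple integrator with $|u|\le1$. For $\mathcal S=\{0\}$ all sublevel sets are convex. For $\mathcal S=B_\varepsilon(0)$ and $l=(\xi_1,\xi_2,\xi_3)\neq0$,
$$H(l)=|\xi_3|-\varepsilon\,\frac{\xi_1\xi_2+\xi_2\xi_3}{\|l\|}.$$
This is negative at $(1,1,0)$, so $\mathcal R(\cdot)$ is not monotone. Since $\mathcal R=\mathbb R^3$, Theorem 3.4(i) shows that $T$ is not quasiconvex. The zeros of $H$ lie in a proper algebraic set. By Corollary 3.2, nonconvex sublevel sets occur at arbitrarily small levels, for every $\varepsilon>0$.

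**Example 5.6.** Let $V=\{0\}$, let $\bar A$ generate the rotations of the plane with unit speed, and let $\mathcal S$ be a quarter disc with vertex $0$. Then $\mathcal R_\le(t)$ is a sector of angle $\min\{\pi/2+t,2\pi\}$. It is convex exactly for $t\le\pi/2$ and for $t\ge3\pi/2$. So the hypothesis on $H$ in Corollary 3.2 cannot be dropped, and the single-time rigidity of Theorem 4.1 does not extend to all convex targets.

Time invariance is also needed. The equation $\dot y=(\cos t)\,y$ with $y(0)\in B_1(0)$ has the reachable sets $e^{\sin t}B_1(0)$. Their unions are convex, but their support functions are not quasiconcave in time.

## 6. Conclusions

For linear time-invariant problems with compact convex data, Theorem 3.1 identifies exactly when all sublevel sets of $T$ can be represented by support functions. For point targets, this happens only when $T$ is also the minimum time function of the monotone problem with velocity set $\operatorname{co}(V\cup\{0\})$. For every other point target, no sublevel set strictly between the target and the whole domain is convex. A numerical method then has to retain the individual reachable sets, or use another nonconvex representation of their union. Convexity at a single time for general convex targets, and the time-varying case, are not classified here.
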